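# Shortest Normal Forms of an Optimal Solution of a Linear Programming Problem and the Turán Numbers

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Kantor described the optimal solution set of a linear programming problem by a block triangular normal form, each diagonal block of which costs one auxiliary linear program. We ask how far the number of blocks can be reduced. Consider a homogeneous system with a strictly positive solution and $l$ nonbasic variables, in which no constraint follows from $t$ others. For $t\le s\le l$, the least number of equations that can force every normal form to have at least $l-s$ blocks is at most the Turán number $T(l,s+1,t+1)$. We prove that equality holds when $t\le1$, and also when $t\ge2$ and $l\ge s^{C(t)}$. For fixed $t$, the least number of variables has order $l^{t+1}/s^t$ throughout the range.

## 1. INTRODUCTION

Kantor [6] showed that the optimal solution set of a linear programming problem (LPP) can be read from a *normal form* of a homogeneous system with $k$ basic and $l$ nonbasic variables. His N-algorithm solves one auxiliary LPP for each nonzero diagonal block, and there are at most $\min(k,l)$ such blocks. He also observed that the normal form is not unique. This raises two questions. How few blocks can a normal form have? Which systems are the worst in this respect?

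Repeated constraints make the bound $\min(k,l)$ exact. We therefore suppose that no constraint follows from $t$ others, and study how the bound improves with $t$. We treat first the systems with a strictly positive solution.

Every family of $(t+1)$-sets defines such a system (Section 2). These examples are very special, since their solution set is an orthant. Our main result is that no other polyhedral cone gives a worse example. More precisely, let $s\ge t\ge2$ and let $l$ exceed a power of $s$ depending only on $t$. Then the least $k$ that can force $l-s$ blocks is exactly the Turán number $T(l,s+1,t+1)$, and every extremal cone is simplicial (Section 4). In this range, finding the best improvement of Kantor's bound is the same problem as Turán's problem for hypergraphs. The proof does not require the values of the Turán numbers.

Section 3 gives results with no size condition: the order of magnitude for fixed $t$, the exact answer for $t\le1$, and the sharp bound $(k+l)/4$ on the number of blocks for $t\ge2$. Section 5 passes to an arbitrary pair of dual LPPs.

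Triangular tableaux of this kind go back to Balinski and Tucker [1]; see also [10]. The dimension alone can be found from one enlarged LPP [5], so our lower bounds concern normal forms and not all algorithms. The closest geometric result is that of Blind and Blind [2], by which a polytope without triangular faces has two disjoint facets. We use an extension of it as a tool (Lemma 3). Unavoidable simplex and cube faces are studied in [4]. For simplicial cones, the results of Section 3 reduce to theorems of Spencer [9], Turán [11], Tuza [12], and Chvátal and McDiarmid [3]. The averaging and duplication arguments in Section 4 are standard for hypergraphs [7, 8]. Our contribution is the passage to arbitrary cones.

## 2. NORMAL FORMS OF A HOMOGENEOUS SYSTEM AND FACES OF A POLYTOPE

Let $A$ be a $k\times l$ matrix, let $n=k+l$, and consider the system

$$x_d=Ax_c,\qquad x_c,\ x_d\ge0. \tag{1}$$

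Pivots and renumberings of the variables give other forms of the same system. A form is *normal* [6] if its matrix is block upper triangular with diagonal blocks
$$b_1,\dots,b_p,\ O,\ c_q,\dots,c_1 .$$
Here the $b_i$ are nonempty positive columns, the $c_j$ are nonempty negative rows, and $O$ is a zero $r\times s$ matrix, where $r$ or $s$ may vanish. Every system has a normal form, and its solution set has dimension $p+s$ [6, Theorem 1].

Until Section 5 we assume that (1) is *strictly feasible*, that is, it has a solution in which all variables are positive. Then $q=r=0$ and $p+s=l$. Denote by $\sigma(A)$ the largest $s$ over all normal forms. The least number of blocks is $l-\sigma(A)$.

Let $a_1,\dots,a_n\in\mathbb R^l$ be the coefficient vectors of the variables, namely the unit vectors and the rows of $A$.

DEFINITION 1. The system is *$t$-irredundant* if no $a_i$ is a nonnegative combination of at most $t$ vectors $a_j$ with $j\ne i$. We denote by $K_t(l,s)$ the least $k$ for which there is a strictly feasible $t$-irredundant system (1) with $\sigma(A)\le s$.

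By strict feasibility, the $a_i$ can be rescaled by positive factors so as to lie in a hyperplane that avoids the origin. We call them the *points*, counted with multiplicity, and denote their convex hull by $P$.

We use the basic facts on polytopes in [13]. The *rank* of a face is the dimension of its linear span, so $P$ has rank $l$. The empty face has rank $0$ and is the only facet of a vertex. Each facet $H$ of a face $G$ has a *facet form*, a linear form on the span of $G$ that vanishes on $H$ and is positive on $G\setminus H$. We say that $H$ *misses* the points of $G\setminus H$. The *carrier* of a point is the smallest face containing it.

DEFINITION 2. A face is *clean* if the number of points in it equals its rank. Equivalently, it is a simplex whose only points are its vertices, each taken once. A point of a face $G$ is an *apex* of $G$ if all the other points of $G$ lie in a proper face $G_0$.

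In the last situation $G$ is a pyramid over $G_0$. Adding the apex to a clean face of $G_0$ gives a clean face of $G$.

LEMMA 1. *The number $\sigma(A)$ is the largest rank of a clean face of $P$.*

*Proof.* A form of the system is a choice of an ordered basis among the $a_i$. In a normal form, take the linear form with coefficients $(1,\eta,\dots,\eta^{p-1},0,\dots,0)$ for small $\eta>0$. It vanishes on the last $s$ basis vectors and is positive at all other points. Hence these $s$ vectors span a clean face.

Conversely, let $S$ be a clean face of largest rank. Take a chain $P=F_0\supset F_1\supset\dots\supset F_p=S$ in which each face is a facet of the preceding one. Choose the $i$th basis vector among the points of $F_{i-1}\setminus F_i$, and complete the basis by the vertices of $S$. The first nonzero coordinate of any point of $F_{i-1}\setminus F_i$ is the $i$th, and it is positive. This gives the blocks $b_i$. If some $b_i$ were empty, the $i$th basis vector would be an apex of $F_{i-1}$, and adding it to $S$ would give a larger clean face. ■

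Let $1\le h\le s+1$. A *Turán system* is a family of $h$-subsets of a set such that every $(s+1)$-subset contains a member. The *Turán number* $T(l,s+1,h)$ is the least size of such a family on $l$ elements.

LEMMA 2. *If $0\le t\le s\le l$, then*
$$K_t(l,s)\le T(l,s+1,t+1). \tag{2}$$

*Proof.* Take a smallest Turán system. For each member $E$ introduce the equation
$$x_E=\sum_{i\in E}x_i. \tag{3}$$
The system is strictly feasible, which is all that is required for $t=0$. Let $t\ge1$. A nonnegative representation of a coefficient vector can use only vectors whose supports lie in its own support. So a unit vector has no representation by the others, and the row of $E$ needs all $t+1$ unit vectors of $E$. Thus the system is $t$-irredundant.

In either case $P$ is a simplex, and its clean faces correspond to the subsets that contain no member. Lemma 1 gives $\sigma(A)\le s$. ■

For the opposite inequalities we need a supply of simplex faces.

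DEFINITION 3. A simplex face with $\nu$ vertices of a polytope $G$ is a *covering simplex* if there are at most $\nu$ facets of $G$ with empty intersection.

LEMMA 3. *For every facet $H$ of a nonempty polytope $G$ there is a covering simplex not contained in $H$.*

*Proof.* Let $g$ be a linear form that vanishes at no vertex, and call a vertex *low* if $g$ is negative at it. We prove the following statement by induction on the rank.

*There are a simplex face $S$ with $\nu\ge0$ vertices, all low, and $\nu$ facets whose intersection contains no low vertex. If a given facet $H$ misses a low vertex, we can require $S\not\subset H$.*

The lemma is the case in which all vertices are low.

If no vertex is low, take $\nu=0$. Otherwise let $H$ miss a low vertex, and let $f$ be its facet form. Perturb $g$, keeping its signs at the vertices, so that the ratios $g(u)/f(u)$ are distinct for the vertices $u\notin H$. Let $v$ have the least ratio. Then $v$ is low. The form
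$$g'=g-\frac{g(v)}{f(v)}f$$
vanishes at $v$, is positive at the other vertices outside $H$, and equals $g$ on $H$.

Pass to the vertex figure $G/v$, which lies in the quotient of the space by the line through $v$. Its faces correspond to the faces of $G$ containing $v$, and its vertices correspond to the neighbors of $v$. Apply the induction hypothesis to $G/v$ and $g'$. For some $\nu\ge1$ we obtain:

(I) a face $S\ni v$ of rank $\nu$ in which $v$ has exactly $\nu-1$ neighbors $u_i$, all with $g'(u_i)<0$;

(II) $\nu-1$ facets of $G$ through $v$ such that $g'\ge0$ on their intersection $M$.

The $u_i$ lie in $H$ and are low. Every element of $S$ can be written as $\alpha v+\sum\beta_iu_i$ with $\beta_i\ge0$, and applying $f$ shows that $\alpha\ge0$. Hence $S$ is the simplex with vertices $v,u_1,\dots,u_{\nu-1}$. Finally, $g=g'\ge0$ on $M\cap H$, so $H$ serves as the last facet. ■

COROLLARY 1. *A polytope of rank $m\ge2$ with $n_0$ vertices has a simplex face with at least $(m-1)/\ln n_0$ vertices.*

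*Proof.* Suppose that simplex faces have at most $\nu$ vertices. By Lemma 3, every nonempty face has a facet that misses at least the fraction $1/\nu$ of its vertices. Descending to a vertex, we get $1\le n_0(1-1/\nu)^{m-1}\le n_0e^{-(m-1)/\nu}$. ■

## 3. BOUNDS FOR SYSTEMS OF ARBITRARY SIZE

From now on $h=t+1$. If $t\ge1$, the points of a $t$-irredundant system are distinct. Moreover, if a point is not a vertex and its carrier is a simplex, then this simplex has at least $h$ vertices.

THEOREM 1. *For $t\ge1$, every strictly feasible $t$-irredundant system satisfies*
$$\sigma(A)\ge\frac12\left(\frac l{t+1}\right)^{1+1/t}n^{-1/t}. \tag{4}$$
*For $t\le s\le l$, the ratio of $l+K_t(l,s)$ to $l^{t+1}/s^t$ lies between positive constants depending only on $t$.*

*Proof.* Put $\sigma=\sigma(A)$. Consider a nonempty face with $n'$ points, and let $c$ be the largest number of points missed by one of its facets. A covering simplex $S$ of this face has $\nu\ge n'/c$ vertices.

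For each vertex $u$ of $S$, some facet contains the other vertices of $S$ but not $u$. This facet misses every point whose carrier contains $u$. Hence $S$ contains at most $\nu c/h$ points that are not vertices.

Following [9], keep each vertex of $S$ independently with probability $\pi=c^{-1/t}$. Then delete one vertex from each carrier of such a point that was kept entirely. What remains spans a clean face, so
$$\sigma\ge\nu\pi-\frac{\nu c}{h}\pi^h\ge\frac{\nu\pi}2\ge\frac{n'}{2c^{h/t}}.$$
Thus $c\ge(n'/2\sigma)^{t/h}$. The function $\varphi(x)=(x/2\sigma)^{1/h}$ is concave, and therefore
$$\varphi(n')-\varphi(n'-c)\ge c\,\varphi'(n')\ge\frac1{2\sigma h}.$$
Descending from $P$ to the empty face in $l$ such steps gives $\varphi(n)\ge l/(2\sigma h)$. This is (4), and it gives the lower bound in the second assertion.

For the upper bound, divide $l$ elements into $\lfloor s/t\rfloor$ nearly equal classes and take all $h$-sets inside a class. This is a Turán system of size $O_t(l^{t+1}/s^t)$. It remains to use (2) and $l\le l^{t+1}/s^t$. ■

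THEOREM 2. *If $t\in\{0,1\}$ and $t\le s\le l$, then $K_t(l,s)=T(l,s+1,t+1)$.*

*Proof.* For $t=0$ the Turán number is $l-s$, and the lower bound is Kantor's inequality $p\le k$.

Let $t=1$. We claim that if every facet of a nonempty face $G$ of rank $m$ misses at most $c$ points, then $G$ has a clean face of rank at least $m/c$. The hypothesis is inherited by the faces of $G$.

Suppose that a facet $H$ misses a set $X$ of at least two points. Choose a vertex $v\in X$, another point $x\in X$, and a facet $H'$ that contains $v$ but not $x$. Then $H\cap H'$ lies in a facet of $H'$, and that facet misses at most $|X|-1$ points of $H'$. After at most $c-1$ such steps we reach a face with an apex. Deleting the apex leaves a face of rank at least $m-c$, and the claim follows by induction.

Hence, if $\sigma(A)\le s$, every face of rank $m\ge1$ has a facet missing at least $\lceil m/s\rceil$ points. Summing along a chain of faces, we get
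$$k=n-l\ge\sum_{m=1}^{l}\left(\lceil m/s\rceil-1\right). \tag{5}$$
The right side counts the edges of $s$ disjoint, nearly equal cliques on $l$ elements. These edges form a Turán system, so (5) and (2) give the assertion. ■

For $t=0$ we have $p\le n/2$, and for $t=1$ the inequality (5) gives a normal form with $p\le n/3$. The next theorem shows that this sequence continues for exactly one more step. We use the following result [3, 12]: *for any $b$ triples in a set of $a$ elements, there is a set of at most $(a+b)/4$ elements that meets every triple.*

THEOREM 3. *Every strictly feasible $2$-irredundant system has a normal form with $p\le(k+l)/4$. If $k=l$ is divisible by $4$, this bound is attained by a system that is $t$-irredundant for all $t$.*

*Proof.* For a face $G$, let $p(G)$ be its rank minus the largest rank of a clean face in it. Deleting an apex does not decrease $p(G)$, and $p(P)\le c+p(G)$ if $G$ has codimension $c$.

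Call $G$ *profitable* if the number of points outside $G$, plus the number of apexes that can be deleted from $G$ successively, is at least $\max(4c,1)$. If a profitable face exists, then $p(P)\le n/4$ by induction on $n$. Suppose that $P$ is nonempty and has no such face.

The set of points missed by a facet of $P$ will be called a *cofacet*. Every cofacet has two or three points, and no cofacet contains another. If a cofacet has exactly one point in a face, that point is an apex of the face.

(I) *Some cofacet is a pair $X=\{u,v\}$.* The facet forms span the dual space, and $u,v$ are not proportional. So another cofacet $Y$ meets $X$, say in $v$. The facet of $Y$ has the apex $u$, so $Y$ must be a pair $\{v,w\}$.

Let a third cofacet $Z$ meet $\{u,v,w\}$. If $Z$ contains just one of these points, the other two can be deleted successively from its facet, which is then profitable. Otherwise $Z$ contains $u,w$ but not $v$. Then $v$ is an apex of its facet, so $Z=\{u,w\}$. The values of the forms of $X,Y,Z$ at $u,v,w$ make a matrix with positive determinant. Some combination of these forms is therefore positive at $u$ and zero at all other points. So $u$ is an apex of $P$, which is impossible.

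Thus only the forms of $X$ and $Y$ are nonzero on $\{u,v,w\}$. It follows that $v$ is a positive combination of $u$ and $w$, contrary to $2$-irredundancy.

(II) *All cofacets are triples.* No facet has an apex, so two cofacets share at most one point. If every cofacet has a point that lies in no other, then the facet forms are independent and $P$ is a simplex. Choose three vertices in the carrier of each of the $k$ remaining points. The result quoted above gives $p(P)\le(l+k)/4$.

Otherwise there is a cofacet $X=\{u_1,u_2,u_3\}$, with form $f$, and there are other cofacets $X_i\ni u_i$, with forms $f_i$. Normalize so that $f_i(u_i)=f(u_i)$. The form $f_1+f_2+f_3-f$ is nonnegative on $P$, so its support
$$Y=(X_1\cup X_2\cup X_3)\setminus X$$
is a union of cofacets. Each of them meets each $X_i$ at most once, and hence exactly once, in three different points. Consequently the $X_i$ are pairwise disjoint.

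The only cofacets inside $X_1\cup X_2$ are $X_1$ and $X_2$. Therefore the face $f_1=f_2=0$ has codimension $2$, and six points lie outside it. The cofacet $X$ and the cofacets in $Y$ show that all three points of $X_3$ are apexes of this face. It is thus profitable, a contradiction.

For sharpness, let the points be the vertices of a three-dimensional cube. Then $k=l=4$ and $\sigma(A)=2$. A block diagonal matrix made of copies of $A$ corresponds to a join of cubes, and $\sigma$ adds over the copies. ■

## 4. THE EXACT FORMULA

Fix $h\ge3$, let $s\ge h-1$, and write $T(m)=T(m,s+1,h)$. Constants implied by $O(\cdot)$ depend only on $h$. The *degree* of an element in a family of sets is the number of members containing it.

LEMMA 4. *If a Turán system on $\nu$ elements has $N$ members and an element of degree $d$, then for $j\ge1$*
$$T(\nu+j)\le N+jd+j^2(\nu+j)^{h-2}. \tag{6}$$
*Moreover, there is a number $\tau\ge s^{-h}/h!$ such that, for $m\ge2$,*
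$$T(m)\le\Bigl(1+\frac h{m-1}\Bigr)T(m-1)+m^{h-2}, \tag{7}$$
$$\tau m^h-O(m^{h-1})\le T(m)\le\tau m^h. \tag{8}$$

*Proof.* Add $j$ copies of the given element, each with copies of its $d$ members. Add also all $h$-sets that contain at least two of the resulting $j+1$ twins. This is a Turán system, which proves (6). Taking $j=1$ and an element of least degree in a smallest system gives (7).

Deleting an element of largest degree shows that $T(m)/\binom mh$ is nondecreasing for $m\ge h$ [7]. At $m=s+1$ this ratio equals $1/\binom{s+1}h\ge s^{-h}$. Denote its limit by $h!\,\tau$. By (7) its increments are $O(m^{-2})$, so it differs from the limit by $O(1/m)$. This proves (8). ■

The next lemma is the main step. It says that among polytopes with polynomially many vertices, Turán's problem is cheapest on the simplex. Some restriction on the number of vertices is needed, since a cube has no triangular faces at all.

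LEMMA 5. *There are $\beta>0$ and $l_0$, depending only on $h$, with the following property. Let $l\ge l_0$ and $h-1\le s\le l^\beta$. Let $P$ be a polytope of rank $l$ with at most $l^h$ vertices. Suppose that at most $T(l)$ simplex faces with $h$ vertices are marked, and that every simplex face with $s+1$ vertices contains a marked face. Then $P$ is a simplex, and exactly $T(l)$ faces are marked.*

*Proof.* We choose a face on which the marked faces are evenly spread among the facets, and show that this face is a simplex.

Let $\Lambda=\Lambda(h)$ be an upper bound for the nonnegative solutions $\lambda$ of
$$\lambda\le h\ln(h+\lambda+1)+1. \tag{9}$$
Put
$$\gamma=\frac1{144h^2(\Lambda+1)},\qquad \beta=\frac{\gamma}{12h},\qquad \delta=l^{-\gamma/3}.$$
Then $\tau\ge\delta^{1/4}/h!$. The symbol $o(\cdot)$ refers to $l\to\infty$ and is uniform in $s$ and $P$. For $m\ge l^{1/3}$ we have $1/(\tau m)=o(\delta)$, so Lemma 4 gives
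$$T(m)=(1-o(\delta))\,\tau m^h,\qquad \ln\frac{T(m)}{T(m-1)}\le\frac{h+o(\delta)}m. \tag{10}$$
The marked faces inside a simplex face with $\nu$ vertices form a Turán system. Hence there are at least $T(\nu)$ of them.

(I) *Choice of the face.* For a face $G$ of rank $m\ge\sqrt l$, let $N(G)$ be the number of marked faces in $G$, and put
$$\lambda(G)=\ln\frac{T(m)}{N(G)}.$$
By Corollary 1, $G$ has a simplex face with at least $(m-1)/(h\ln l)$ vertices. So $N(G)>0$, and (10) gives $\lambda(G)\le O(\ln\ln l)$. In particular $\lambda(G)+1\le\ln l$.

Among these faces choose $G$ to maximize
$$m^\gamma\bigl(\lambda(G)+\delta\bigr). \tag{11}$$
Write $N=N(G)$ and $\lambda=\lambda(G)$. Since $\lambda(P)\ge0$, the maximum is at least $l^\gamma\delta$. It follows that
$$\lambda\ge0,\qquad\text{and}\qquad\lambda>0\ \text{ if }\ G\ne P. \tag{12}$$
It also follows that $m\ge l^{2/3}(\ln l)^{-1/\gamma}\ge\sqrt l+1$. So the facets of $G$ take part in the maximization.

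It suffices to prove that $G$ is a simplex. Indeed, then $N\ge T(m)$, and (12) gives $G=P$ and $N=T(l)$.

(II) *The weights of the facets.* The *weight* $w(H)$ of a facet $H$ of $G$ is the number of marked faces of $G$ not contained in $H$. By the maximality of (11),
$$\lambda(H)-\lambda\le\left(\Bigl(\frac m{m-1}\Bigr)^{\gamma}-1\right)(\lambda+\delta)\le\frac{2\gamma(\lambda+\delta)}m.$$
On the other hand, (10) gives
$$\lambda(H)-\lambda=-\ln\Bigl(1-\frac{w(H)}N\Bigr)-\ln\frac{T(m)}{T(m-1)}\ge\frac{w(H)}N-\frac{h+o(\delta)}m.$$
Hence every facet satisfies
$$w(H)\le\frac{(h+\varepsilon)N}m,\qquad\text{where }\ \varepsilon=3\gamma(\lambda+\delta)\le\lambda+1. \tag{13}$$

Facets with empty intersection have total weight at least $N$. So a covering simplex of $G$ has $\nu\ge m/(h+\varepsilon)\ge l^{1/3}$ vertices. Now $N\ge T(\nu)$ and (10) imply (9). Therefore $\lambda\le\Lambda$ and $\varepsilon\le1/(48h^2)$.

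Put $\theta=hN/m$. Since $N\ge e^{-\Lambda}T(m)$, we have
$$w(H)\le(1+\varepsilon)\theta\le\tfrac54\theta,\qquad m^{h-2}=o(\theta). \tag{14}$$

(III) *Every covering simplex of $G$ has at least $(1-\delta)m$ vertices.* Take $m$ linearly independent facet forms of $G$ as coordinates, and let $e_1,\dots,e_m$ be the dual basis. The *support* of a face is the set of coordinates that do not vanish identically on it.

A marked face has rank $h$, so its support has at least $h$ elements. Call it *tight* if its support has exactly $h$ elements. By (13), the sizes of the supports of the marked faces of $G$ add up to at most $(h+\varepsilon)N$. Hence at least $(1-\varepsilon)N$ of them are tight. A tight face spans the coordinate subspace of its support, so different tight faces have different supports.

Let $d_i$ be the number of tight supports containing $i$. Then
$$d_i\le(1+\varepsilon)\theta,\qquad \sum_i d_i\ge(1-\varepsilon)\theta m.$$
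Call $i$ *typical* if $d_i\ge\frac34\theta$. The nonnegative numbers $(1+\varepsilon)\theta-d_i$ have sum at most $2\varepsilon\theta m$, so at most $8\varepsilon m$ indices are not typical. These indices meet at most $6h\varepsilon N$ tight supports. Thus at least $(1-7h\varepsilon)N$ tight supports consist of typical indices. Their union $U$ satisfies
$$|U|\ge\frac{h(1-7h\varepsilon)N}{(1+\varepsilon)\theta}\ge(1-8h\varepsilon)m.$$

Let $f$ be any facet form of $G$, not necessarily a coordinate. If $f(e_i)\ne0$, its facet contains no tight face with $i$ in its support, because such a face has $e_i$ in its span. If $f$ were nonzero at $e_i$ and $e_j$ for two typical indices, the weight of its facet would be at least $\frac32\theta-m^{h-2}$, contrary to (14). Hence *each facet form is nonzero at $e_i$ for at most one typical $i$.*

Let $i\in U$, and take a tight face $F$ whose support contains $i$ and consists of typical indices. Suppose that a facet form $f$ has $f(e_i)<0$. Then $f$ vanishes at the other basis vectors of this support. On $F$ it is therefore a negative multiple of the $i$th coordinate, and it takes a negative value there. This is impossible. So $e_i$ satisfies all the facet inequalities, and a positive multiple of $e_i$ lies in $G$.

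We have found $|U|$ elements of $G$, of which each facet misses at most one. Therefore every covering simplex has $\nu\ge(1-8h\varepsilon)m$ vertices. Using $N\ge T(\nu)$ and (10) once more, we obtain
$$\lambda\le-h\ln(1-8h\varepsilon)+o(\delta)\le16h^2\varepsilon+o(\delta)\le\frac{\lambda+\delta}3+o(\delta).$$
Thus $\lambda\le\delta$ and $8h\varepsilon\le48h\gamma\delta\le\delta$, which proves (III).

(IV) *The degrees in a large simplex.* Call a simplex face of $G$ *large* if it has $\nu\ge(1-\delta)m$ vertices. Let one of its vertices lie in $d$ of its marked faces. We show that $d\ge(1-o(1))\theta$.

The simplex contains at most $N\le T(m)\le\tau m^h$ marked faces. Apply (6) with $j=\lceil\delta^{1/2}m\rceil$. By (8) and convexity,
$$T(\nu+j)\ge\tau m^h+h\tau m^{h-1}(j-\delta m)-O(m^{h-1}).$$
Consequently
$$jd\ge h\tau m^{h-1}(j-\delta m)-O(m^{h-1})-j^2(2m)^{h-2}.$$
Here $\delta m=o(j)$, $\tau j\to\infty$, and $j=o(\tau m)$. Hence
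$$d\ge(1-o(1))\,h\tau m^{h-1}\ge(1-o(1))\,\theta.$$

(V) *$G$ is a simplex.* Let $\Gamma$ be the set of all vertices of large simplex faces of $G$. Suppose that a facet misses two different vertices $u,u'\in\Gamma$, belonging to large simplices $S,S'$. Its weight counts the marked faces of $S$ through $u$ and those of $S'$ through $u'$. At most $m^{h-2}$ faces are of both kinds. By (IV) the weight is at least $(2-o(1))\theta$, contrary to (14).

So every facet misses at most one vertex of $\Gamma$, and every covering simplex has at least $|\Gamma|$ vertices. By (III) its vertices belong to $\Gamma$. Hence $G$ has just one covering simplex, and its vertex set is $\Gamma$. By Lemma 3 this simplex lies in no facet of $G$. It is therefore $G$ itself. ■

Lemmas 1, 2, and 5 together give the main result.

THEOREM 4. *For every $t\ge2$ there is a constant $C(t)$ such that*
$$K_t(l,s)=T(l,s+1,t+1)\qquad\text{whenever } s\ge t \text{ and } l\ge s^{C(t)}. \tag{15}$$
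*In this range, the solution set of every system that attains the minimum is a simplicial cone.*

*Proof.* Choose $C(t)\ge\max(1/\beta,\log_2l_0)$. Consider a strictly feasible $t$-irredundant system with $\sigma(A)\le s$ and $k\le T(l)$. It has $n\le l+\binom lh\le l^h$ points. At least $l$ of them are vertices, so at most $k$ are not.

For each point that is not a vertex and whose carrier is a simplex, mark one face of that carrier with $h$ vertices. By Lemma 1, no simplex face with $s+1$ vertices is clean. Each such face therefore contains a marked face. Lemma 5 shows that $P$ is a simplex and $k=T(l)$. The solution cone is dual to the cone over $P$, so it is simplicial. Together with (2), this proves the theorem. ■

REMARK 1. The case $t=2$, $s=3$ is Turán's problem for the tetrahedron. Determining $K_2(l,3)$ for large $l$ amounts to finding the largest triple system on $l$ elements in which no four elements carry all four triples.

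REMARK 2. The condition on $l$ cannot simply be omitted. The product of two triangles has rank $5$, nine vertices, and no tetrahedral face. Hence $K_3(5,3)\le4$, whereas $T(5,4,4)=5$. For $t\ge2$ and $t\le s\le l<s^{C(t)}$ we have determined in general only the order of $l+K_t(l,s)$.

## 5. SHORTEST NORMAL FORMS FOR A PAIR OF DUAL LPP'S

We now drop the assumption of strict feasibility. Given an optimal tableau of an LPP, keep the rows with zero constant term and the columns with zero objective coefficient. The result is a system (1), called the *zero system* in [6]. Let $V_1$ and $V_2$ be the primal and dual optimal sets. For any normal form of the zero system,
$$\dim V_1=p+s,\qquad\dim V_2=q+r$$
by [6, Theorem 3].

The matrix of a normal form can be written as
$$\begin{pmatrix}A_1&*\\0&-A_2^{T}\end{pmatrix},$$
where $A_1$ has $p+s$ columns and $A_2$ has $q+r$ columns. The systems with matrices $A_1$ and $A_2$ are strictly feasible [6, Lemmas 2 and 5]. The first arises from the zero system by setting to zero, and discarding, the variables that vanish on all its solutions. The second arises in the same way from the dual system. So, up to pivots and renumbering, they do not depend on the chosen normal form. We call them the *primal* and *dual parts*.

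A pivot in $A_1$ leaves the lower rows unchanged, and a pivot in $-A_2^T$ leaves the left columns unchanged. The two parts can therefore be brought to their shortest normal forms independently. This proves the following statement.

THEOREM 5. *The least value of $p+q$ over the normal forms of the zero system is*
$$\bigl(\dim V_1-\sigma(A_1)\bigr)+\bigl(\dim V_2-\sigma(A_2)\bigr).$$

Theorems 1–4 apply to each part that satisfies their irredundancy condition. Since the two parts together have $k+l$ variables, we obtain in particular:

COROLLARY 2. *The zero system has a normal form with $p+q\le(k+l)/3$ if both parts are $1$-irredundant, and with $p+q\le(k+l)/4$ if both are $2$-irredundant. Both constants are sharp already for $k=l$.*

Indeed, every system (1) is the zero system of the LPP with the same constraints and zero objective. The first constant is attained by (3) for a disjoint union of triangles, and the second by the example in Theorem 3. The same observation applies to the examples of Lemma 2, and gives our last statement.

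COROLLARY 3. *Let $t\le s\le l$. There is an LPP whose zero system is strictly feasible and $t$-irredundant, with $l$ nonbasic variables and $T(l,s+1,t+1)$ equations, on which every run of the N-algorithm solves at least $l-s$ auxiliary LPPs. If $t\le1$, or if $t\ge2$ and $l\ge s^{C(t)}$, then every strictly feasible $t$-irredundant zero system with $l$ nonbasic variables and fewer equations has a normal form with $p<l-s$.*

The upper bounds assert only that a short normal form exists. Finding the shortest one is NP-hard, since for $t=1$ the construction (3) turns this task into the minimum vertex cover problem.
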